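\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large\textbf{Generalized Propensity Score Matching after Model Selection by Covariate Balance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Analysts who match on a propensity score commonly fit several models, keep the one whose matched sample is best balanced, and report its confidence interval as if it had been fixed in advance. This is regarded as harmless because no outcomes are consulted. In this article, we derive the large sample distribution of the resulting estimator, for two or more treatment levels. The main result is a joint limit theorem across fitted models. Each model carries its own independent Gaussian matching noise, even when all the models are correct and estimate the same score. A search over models is therefore a form of rerandomization, and a long search acts as a regression adjustment whose limit law does not depend on the norm used to measure balance. The usual interval can fail. With $M$ matches, a long search around a base model inflates the variance by a factor of up to $(M+1)^2/(2M+1)$, and this constant is sharp. Adding the most imbalanced covariate to a correct model can make coverage arbitrarily close to zero. We propose a recentred balance measure under which the usual interval is asymptotically valid, even conditionally on the selected models.
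\end{abstract}

\section{Introduction}

Matching on the propensity score (PS) of Rosenbaum and Rubin (1983) is a standard way to estimate average treatment effects (ATEs) from observational data. Imbens (2000) and Yang et al.\ (2016) carry the method over to several treatment levels through the generalized propensity score (GPS). The model for the score is seldom fixed beforehand. The accepted advice is to check covariate balance and to revise the model until balance is satisfactory (Rosenbaum and Rubin, 1984; Ho et al., 2007). One recommended version adds the variables that remain most imbalanced after matching (Stuart, 2010). Because these steps do not involve outcomes, they are counted as part of the design (Rubin, 2007), and standard errors ignore them.

The distribution theory concerns a single prespecified model. Abadie and Imbens (2016) establish asymptotic normality of matching on a discretized maximum likelihood score. He and Han (2023) let the number of matches diverge, and Ulloa-P\'erez et al.\ (2024) find the best covariate to add to a given model. Zhao and Yang (2021) treat balance as a formal selection criterion. They obtain the limit law of the matched covariate means for one known score, and use outcome information to construct weights under which one set of variables is selected with probability tending to one. These results leave open what the ordinary search does when several candidates are correct. That question requires the joint law of the estimates and imbalances from different models fitted to the same data.

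The closest answers come from randomized experiments. Rerandomization improves the precision of the difference in means (Morgan and Rubin, 2012; Li et al., 2018), and Wang and Li (2023) analyze the design that keeps the best of several independent assignments. Zhao and Ding (2023) show that a preliminary balance test followed by analysis of covariance can be anticonservative. For observational data, Branson (2018) analyzes a matched sample as if it came from a balance-constrained experiment, and Wang and Zubizarreta (2019) study matches that satisfy balance constraints by construction. King and Nielsen (2019) argue that PS matching has an arbitrary component that increases model dependence. To our knowledge, no limit law is available for PS matching after a search for balance.

We provide such a law. The error of each candidate is the sum of an asymptotically linear term and a matching noise, and we prove that the noises of different candidates are asymptotically independent. This has three consequences. First, a long search performs an implicit regression adjustment. If the outcome is linear in the balanced covariates, its variance is below that of every fixed candidate. Second, the search can invalidate the usual interval, although all candidates are correct and no outcomes are used. It does so by choosing a noise that cancels the linear part of the imbalance. Third, subtracting that linear part before selecting restores validity.

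Section 2 introduces the candidate models and the matching estimator. Section 3 describes the selection rules, including the recentred balance measure. Section 4 states the theorems, Section 5 constructs the examples of undercoverage, and Section 6 discusses limitations. The remaining proofs are in the Supplementary Material.

\section{Background}

\subsection{Setup}

Let $W\in\{1,\ldots,T\}$ be the treatment, $D(w)=1(W=w)$, and $X\in\mathbb{R}^d$ the baseline covariates. The potential outcomes $Y(w)$ have means $\mu(w)$, and $Y=Y(W)$. We observe $N$ independent copies $Z_i$ of $Z=(X,W,Y)$. Balance is assessed on a fixed vector of functions $b(X)$, such as $X$ itself. Put
\[
F=\{Y,b(X)\T\}\T,\qquad F(w)=\{Y(w),b(X)\T\}\T .
\]
Superscripts $Y$ and $b$ denote the corresponding blocks of vectors and matrices.

There are $K$ candidate models $p_k(w\mid x;\beta)$. Model $k$ depends on $x$ through a subvector $x^{[k]}$ and is fitted to the whole sample by maximum likelihood, giving $\widehat\beta_k$.

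\begin{Assumption}[Candidate models]\label{a1}
$X$ has a bounded Lebesgue density that vanishes outside a compact box $\mathcal{X}$. For each $k$ there is an interior parameter value $\beta_k$ with $p_k(w\mid X;\beta_k)=\pr(W=w\mid X^{[k]})$ for all $w$. The functions $p_k(w\mid x;\beta)$ are positive and real analytic on a neighborhood of $\mathcal{X}\times\{\beta_k\}$. The likelihood score $S_k=\partial_\beta\log p_k(W\mid X;\beta_k)$ has nonsingular variance $I_k$, and $\widehat\beta_k$ is consistent.
\end{Assumption}

\begin{Assumption}[Weak unconfoundedness]\label{a2}
For all $k$ and $w$, $F(w)$ is bounded and $D(w)\indep F(w)\mid X^{[k]}$.
\end{Assumption}

Multinomial logit models with polynomial and interaction terms are analytic. When $X^{[k]}=X$, Assumption \ref{a2} is ordinary weak unconfoundedness. It also allows a candidate to drop instrumental variables on which balance is not assessed, so different candidates may have different true scores.

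\subsection{Matching on the estimated generalized propensity score}

Write $p_{kw}(x)=p_k(w\mid x;\beta_k)$ and $\widehat p_{kw}(x)=p_k(w\mid x;\widehat\beta_k)$, and fix $M\ge1$. A unit at level $w$ keeps its own value of $F$. Every other unit receives the average of $F$ over the $M$ units at level $w$ nearest to it in $\widehat p_{kw}$, with ties broken arbitrarily. Averaging over all $N$ units gives the matching estimators $\widehat\mu_k(w)$ and $\widehat b_k(w)$. The scaled error and imbalance are
\[
A_{N,kw}=N^{1/2}\{\widehat\mu_k(w)-\mu(w)\},\qquad
B_{N,kw}=N^{1/2}\Big\{\widehat b_k(w)-N^{-1}\sum_{i=1}^N b(X_i)\Big\}.
\]
We do not discretize $\widehat\beta_k$. Rounding at the scale $N^{-1/2}$ can make two nested fits coincide, which would alter the joint law.

\section{Model Selection}

\subsection{Selection by balance}

For a norm $\|\cdot\|$, the best-balanced model at level $w$ is
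\begin{equation}\label{rule}
\widehat k(w)=\arg\min_{1\le k\le K}\|B_{N,kw}\|.
\end{equation}
This covers the absolute mean difference, its weighted versions, and the Mahalanobis distance. The norm may be estimated, provided it converges in probability to a fixed norm, uniformly on the unit sphere.

The \emph{usual interval} is the selected estimate plus or minus $z_{1-\alpha/2}$ times the standard error of the selected model. Any standard error that is consistent when the model is fixed may be used. For a pairwise ATE, the same definition applies to the pair of selected models.

\subsection{Two sources of imbalance}

Let $m_{kw}(t)=\E\{F(w)\mid p_{kw}(X)=t\}$ and $e_{kw}=F(w)-m_{kw}(p_{kw})$. Define $\bm c_{kw}=\E\{D(w)e_{kw}S_k\T/p_{kw}\}$ and
\begin{align}
\psi_{kw}&=m_{kw}(p_{kw})+\frac{D(w)e_{kw}}{p_{kw}}-\bm c_{kw}I_k^{-1}S_k-\{\mu(w),b(X)\T\}\T,\label{psi}\\
\Omega_{kw}&=\E\Big(\frac{1-p_{kw}^2}{2Mp_{kw}}\,e_{kw}e_{kw}\T\Big).\label{omega}
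\end{align}
The function $\psi_{kw}$ is the linear part of $(A_{N,kw},B_{N,kw})$. We call the remainder
\[
\xi_{N,kw}=(A_{N,kw},B_{N,kw}\T)\T-N^{-1/2}\sum_{i=1}^N\psi_{kw}(Z_i)
\]
the \emph{matching noise}. It arises because the number of times a unit is matched fluctuates around its mean. Set $V_{kw}=\Var(\psi^Y_{kw})+\Omega^{YY}_{kw}$. For $M=1$, this is the Abadie--Imbens variance that appears in Theorem 2 of Zhao and Yang (2021).

In statements about selection we assume $\Omega^{bb}_{kw}\ne0$, that is, $b(X)$ is not a function of the true score. In statements about intervals we assume that the fixed-model asymptotic variances are positive.

\subsection{Recentred balance measure}

The linear part of the imbalance can be estimated without outcomes. Let $\widehat m_{kw}$ be an estimator of $m^b_{kw}$ whose supremum norm and Lipschitz constant on $[0,1]$ are bounded by a constant, and which is consistent in $L^2$ for the law of $p_{kw}(X)$. When $m^b_{kw}$ is Lipschitz, one can regress $b(X)$ on $\widehat p_{kw}$ by least squares over a bounded Lipschitz class that contains it. With $\widehat p_i=\widehat p_{kw}(X_i)$, define
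\begin{equation}\label{rec}
\begin{split}
\widetilde B_{N,kw}&=B_{N,kw}-N^{-1/2}\sum_{i=1}^N\Big\{\frac{D_i(w)}{\widehat p_i}-1\Big\}\{b(X_i)-\widehat m_{kw}(\widehat p_i)\},\\
\widetilde k(w)&=\arg\min_{1\le k\le K}\|\widetilde B_{N,kw}\|.
\end{split}
\end{equation}
Only the selection rule changes. The estimator and its standard error are computed as before.

The recentred measure is meant for choosing among adequate models. It can be preceded by the screen $\|B_{N,kw}\|\le N^{1/4}$. With probability tending to one, this keeps every candidate covered by Theorem \ref{t1} below and removes any model whose unscaled imbalance has a nonzero limit.

\section{Theoretical Properties}

We need two further conditions. Write $\nabla f\wedge\nabla g$ for the vector of $2\times2$ minors of the matrix of $x$-gradients of $f$ and $g$. It vanishes when the gradients are parallel. When $T=2$, call the pairs $(k,1)$ and $(k,2)$ \emph{twins}; their scores add to one.

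\begin{Assumption}[Bounded variation]\label{a3}
For all $k$ and $w$, the density of $p_k(w\mid X;\beta)$ and the function $t\mapsto\E\{F\mid W=w,\,p_k(w\mid X;\beta)=t\}$ have versions whose total variation on $\mathbb{R}$ is bounded uniformly for $\beta$ near $\beta_k$.
\end{Assumption}

\begin{Assumption}[Distinct fits]\label{a4}
(i) For each $(k,w)$ there is an $x\in\mathcal{X}$ at which $N^{1/2}\,\nabla\widehat p_{kw}\wedge\nabla p_{kw}$ does not tend to zero in probability. (ii) The same holds for $N^{1/2}\,\nabla\widehat p_{kw}\wedge\nabla\widehat p_{lw'}$ whenever $(k,w)$ and $(l,w')$ are distinct and not twins.
\end{Assumption}

Section S.1 gives a simple sufficient condition for Assumption \ref{a3}. Assumption \ref{a4} says that estimation moves the level sets of each score, and that no two fits have the same level sets to first order. Adding one irrelevant continuous covariate to a logit model typically produces a distinct fit, as in Section 5.

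\begin{theorem}[Joint limit and selection law]\label{t1}
Suppose Assumptions \ref{a1}--\ref{a4} hold.

(i) Jointly over all $k$ and $w$,
\[
\Big\{N^{-1/2}\sum_{i=1}^N\psi_{kw}(Z_i),\ \xi_{N,kw}\Big\}\stackrel{d}{\rightarrow}(G_{kw},\xi_{kw}).
\]
Here $G=(G_{kw})$ is centred Gaussian with the covariance of $(\psi_{kw})$. The vectors $\xi_{kw}\sim\mathcal{N}(0,\Omega_{kw})$ are independent of each other and of $G$. In particular, the errors and imbalances converge jointly to $(A_{kw},B_{kw}\T)\T=G_{kw}+\xi_{kw}$.

(ii) Let $\kappa(w)=\arg\min_k\|B_{kw}\|$. Jointly over $w$,
\[
\big[\widehat k(w),\ N^{1/2}\{\widehat\mu_{\widehat k(w)}(w)-\mu(w)\}\big]\stackrel{d}{\rightarrow}\{\kappa(w),A_{\kappa(w)w}\}.
\]
Moreover, $\pr\{\kappa(w)=k\}>0$ for every $k$.
\end{theorem}

Two correct fits of the same score differ by order $N^{-1/2}$, while neighbors are separated by order $N^{-1}$. A change of model therefore replaces almost all the matches, which explains the independence. Part (ii) shows that rule (\ref{rule}) cannot consistently single out any one of the correct models, however much their variances differ.

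We next let $K\to\infty$ in this limit law. Fix $w$ and drop it from the subscripts. Consider a sequence of candidates, all correct for $\pr(W=\cdot\mid X)$, each finite subset of which satisfies Assumptions \ref{a1}--\ref{a4}. They share the same $p$, $m$, $e$ and $\Omega$. Put $\Sigma=\Omega^{bb}$ and $\gamma=\Sigma^{+}\Omega^{bY}$, where $\Sigma^+$ is the Moore--Penrose inverse. Let $\mu(w,X)$ and $\sigma^2(w,X)$ be the conditional mean and variance of $Y(w)$, and let
\[
V^*=\Var\{\mu(w,X)\}+\E\Big\{\frac{\sigma^2(w,X)}{p}\Big\}+\E\Big\{\frac{1-p^2}{2Mp}\,\sigma^2(w,X)\Big\}.
\]
The first two terms form the semiparametric efficiency bound.

\begin{theorem}[A long search is a regression adjustment]\label{t2}
Let $K\to\infty$ in the setting above.

(i) We have $A_\kappa=G^Y_\kappa-\gamma\T G^b_\kappa+\eta+o_p(1)$, where $\eta\sim\mathcal{N}(0,\Omega^{YY}-\gamma\T\Sigma\gamma)$ is independent of $(G,\kappa)$. For every choice of norm,
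\[
\sum_{k=1}^K\Big|\pr(\kappa=k\mid G)-\frac{\exp\{-(G_k^b)\T\Sigma^+G_k^b/2\}}{\sum_{l=1}^K\exp\{-(G_l^b)\T\Sigma^+G_l^b/2\}}\Big|\stackrel{p}{\rightarrow}0 .
\]

(ii) Suppose $\psi_k\to\psi_0$ in $L^2$ for a correct base model $0$. Then $V_\kappa\stackrel{p}{\to}V_0$ and
\[
A_\kappa\stackrel{d}{\to}\mathcal{N}(0,V_\infty),\qquad V_\infty=\Var(A_0-\gamma\T B_0).
\]

(iii) Suppose instead that $\mu(w,X)=a\T b(X)+h(p)$ for some $a$ and $h$. Then $A_\kappa\stackrel{d}{\to}\mathcal{N}(0,V^*)$, whereas every fixed candidate has $V_k\ge V^*+a\T\Sigma a$.
\end{theorem}

By Bessel's inequality, the condition in (ii) holds if each candidate extends model $0$ and the added likelihood scores, after removal of their projections on $S_0$, are orthogonal across candidates. The bound on $V_k$ in (iii) applies to every correct model, including an optimally augmented one. Augmentation reduces only the linear part of the error, while the search also reduces the matching noise.

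\begin{remark}
Part (iii) gives a setting in which confounders and precision variables are provably the best variables for matching, a conclusion that Zhao and Yang (2021) base on empirical evidence. Let $X^O$ satisfy $Y(w)\indep X\mid X^O$, and let another valid adjustment set $X^S$ satisfy $D(w)\indep X^O\mid X^S$. Computed from $X^S$, the quantity $V^*$ equals $\Var\{Y(w)\}+\E\{\sigma_S^2\,g(p_S)\}$, where $g(t)=1/t-1+(1-t^2)/(2Mt)$ is convex and nonnegative. Since $\sigma^2_S\ge\E(\sigma_O^2\mid X^S)$ and $\E(p_S\mid X^O)=p_O$, Jensen's inequality gives $V_S^*\ge V_O^*$. Every fixed model on $X^S$ has variance at least $V_S^*$, by (\ref{dec}) below. Thus a long search on $X^O$ that satisfies (iii) is at least as efficient as any of them.
\end{remark}

Without the linearity in (iii), the search can do harm.

\begin{theorem}[Outcome-free selection can invalidate inference]\label{t3}
Fix $M\ge1$ and $\alpha\in(0,1)$.

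(i) In the setting of Theorem \ref{t2}(ii),
\[
V_\infty\le\frac{(M+1)^2}{2M+1}\,V_0,
\]
and no smaller constant is valid. Hence the infimum over such settings of the coverage of the usual interval, as $N\to\infty$ and then $K\to\infty$, is $2\Phi\{z_{1-\alpha/2}(2M+1)^{1/2}/(M+1)\}-1$.

(ii) Consider the following procedure: match on an initial model, add the component of $b(X)$ with the largest absolute imbalance, refit, rematch, and report the usual interval. For every $\delta>0$, there are a population, a correct initial logit model and a vector $b$ such that Assumptions \ref{a1}--\ref{a4} hold for all the models involved and the limiting coverage is below $\delta$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Number of matches $M$ & 1 & 2 & 4 & 8 & 16\\
\hline
Supremum of $V_\infty/V_0$ & 1.33 & 1.80 & 2.78 & 4.76 & 8.76\\
Infimum of coverage & 0.910 & 0.856 & 0.760 & 0.631 & 0.492\\
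\hline
\end{tabular}
\caption{The bounds of Theorem \ref{t3}(i) for a nominal 95\% interval.}
\end{table}

The recentred measure avoids this failure for any finite set of candidates, any norm and any outcome regression.

\begin{theorem}[Validity of the recentred balance measure]\label{t4}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\widehat m_{kw}$ is as in Section 3.3. Then $\widetilde B_{N,kw}=\xi^b_{N,kw}+o_p(1)$. If the models are selected by (\ref{rec}), then for all $w\ne w'$ and all $k,l$,
\[
\lim_{N\to\infty}\pr\big\{\text{the usual interval covers }\mu(w')-\mu(w)\ \big|\ \widetilde k(w)=k,\ \widetilde k(w')=l\big\}\ge1-\alpha .
\]
The same holds for $\mu(w)$ given $\widetilde k(w)$.

If all candidates are correct for $\pr(W=\cdot\mid X)$, the scaled error at level $w$ converges to $G^Y_\kappa+\eta+\gamma\T\xi^b_\kappa$. Here $\kappa=\arg\min_k\|\xi_k^b\|$ is uniform on $\{1,\ldots,K\}$, the variable $\eta$ has the law in Theorem \ref{t2}, and $G$, $\eta$ and $(\xi^b_k)$ are independent. The variance of this limit is $K^{-1}\sum_kV_k-\gamma\T\Sigma\gamma+o(1)$ as $K\to\infty$.
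\end{theorem}

The vector $\xi^b_\kappa$ is the smallest of $K$ independent Gaussian draws, as in the best-choice rerandomization of Wang and Li (2023). Here the draws come from a single observational data set.

\section{Two Examples}

These examples prove the sharpness in Theorem \ref{t3}(i), and Theorem \ref{t3}(ii). Let $T=2$, and let $X$ be uniform on the centred ball of radius $(d+2)^{1/2}$, so that $\Var(X)$ is the identity. For $\epsilon\neq0$ and $\pi\in(0,1)$, let
\[
\operatorname{logit}\pr(W=1\mid X)=\operatorname{logit}\pi+\epsilon X^{(1)},\qquad Y(1)=y\T X,\qquad Y(2)=0 .
\]
Estimating $\mu(1)$ is then the same as estimating the ATE. Model $0$ is the logit model with terms $1,X^{(1)},X^{(2)}$, and model $k$ adds one term $u_k(X)$. All these models are correct. Let $\bm e_j$ be the coordinate vectors.

\begin{itemize}
\item \emph{Example 1.} Take $d=5$, $y=(2M+1)\bm e_2+\bm e_3$, $b(X)=X^{(2)}-X^{(3)}$, and let $u_k(X)$ be the real part of $(X^{(4)}+\mathrm{i}X^{(5)})^k$. For every $k\geq0$, let $P_k$ be the projection on $\bm e_2$.
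\item \emph{Example 2.} Take $d=K+3$, $y=\bm e_3$, and $b_k(X)=u_k(X)=v_k\T X$ with $v_k=(\bm e_3+\bm e_{3+k})/\sqrt2$. Thus the omitted covariates are noisy measurements of a prognostic factor. Let $P_0$ project on $\bm e_2$, and $P_k$ on the span of $\bm e_2$ and $v_k$.
\end{itemize}

Assumptions \ref{a1} and \ref{a2} are immediate, and Assumption \ref{a3} follows from Remark \ref{r2}. By symmetry, $I_k$ is block diagonal, with blocks for $(1,X^{(1)})$, $X^{(2)}$ and $u_k$. The fitted linear predictor of model $k\geq1$ therefore has gradient
\[
\{\epsilon+o_p(1)\}\bm e_1+N^{-1/2}(h_0\bm e_2+h_k\nabla u_k)+o_p(N^{-1/2}),
\]
and the term in $h_k$ is absent for model $0$. For distinct $k,l\geq1$, the vector $(h_0,h_k,h_l)$ has a nondegenerate normal limit. This verifies Assumption \ref{a4}.

Each component of $F(1)$ is a linear form $v\T X$ with $\E(v\T X\mid p)=0$. By (\ref{psi}) and symmetry, the linear part of its imbalance is
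\[
\{D(1)-p\}\{v\T X/p-\lambda\,(P_kv)\T X\},\qquad
\lambda=\frac{\E\{(1-p)(X^{(2)})^2\}}{\E\{p(1-p)(X^{(2)})^2\}}.
\]
For $\psi^Y_k$, take $v=y$ and add $y\T X$. Multiply all limit variables by $\pi^{1/2}$, and let $\epsilon\to0$ and then $\pi\to0$. By (\ref{omega}), their covariances converge to those of
\begin{equation}\label{ideal}
L_k(v)=g\T(v-P_kv)+(2M)^{-1/2}g_k\T v,
\end{equation}
where $g,g_0,g_1,\ldots$ are independent standard normal vectors.

In Example 1, $\psi_k=\psi_0$ for all $k$, so Theorem \ref{t2}(ii) applies. For $v=v_2\bm e_2+v_3\bm e_3$, we have $2M\,\Var\{L_0(v)\}=v_2^2+(2M+1)v_3^2$. Also $\gamma=M$, so $Y(1)-\gamma b(X)=(M+1)(X^{(2)}+X^{(3)})$. Hence
\[
\frac{V_\infty}{V_0}\longrightarrow\frac{(M+1)^2(2M+2)}{(2M+1)^2+(2M+1)}=\frac{(M+1)^2}{2M+1}.
\]

In Example 2, put $H_k=\bm e_{3+k}\T\{g+(2M)^{-1/2}g_0\}$ for $0\le k\le K$. These are independent and identically distributed normal variables. Under (\ref{ideal}), the procedure selects $\kappa=\arg\max_{k\ge1}|H_0+H_k|$. Therefore $|H_\kappa|\ge\max_{k\ge1}|H_k|-2|H_0|$, which tends to infinity in probability with $K$. The error of model $k$ is
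\[
L_k(y)=\tfrac12\,g\T(\bm e_3-\bm e_{3+k})+(2M)^{-1/2}g_k\T\bm e_3=\frac{M}{2M+1}(H_0-H_k)+r_k,
\]
where the $r_k$ are centred normal with a common variance and are independent of $(H_0,\ldots,H_K)$. Thus $|L_\kappa(y)|\to\infty$ in probability, while the reported variance stays at $1/2+1/(2M)$. Fix $K$ so that the coverage under (\ref{ideal}) is below $\delta/2$. The coverage event has a boundary of probability zero, both under (\ref{ideal}) and under the limit in Theorem \ref{t1}. The actual limiting coverage is therefore below $\delta$ for suitably small $\pi$ and $\epsilon$.

\section{Discussion}

Keeping outcomes out of the design prevents an analyst from choosing an answer, but it does not preserve the sampling distribution of the estimator. Each new specification redraws the matching noise, and selection by balance chooses a draw that offsets the linear part of the imbalance. This can raise the variance or lower it. Selection by the recentred measure chooses a small draw instead, and the usual interval remains valid.

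The results have several limitations. The number of candidates is fixed as $N$ grows, so the long-search statements are iterated limits. The coverages in Table 1 are worst cases, and we have not studied finite samples. The candidates must be correct and the covariates continuous. If two fits differed only through a discrete covariate, they would share some matches, and we would not expect independent noises. Extensions to matching without replacement, and to searches over a continuum of metrics such as genetic matching (Diamond and Sekhon, 2013), are left for future work.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

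Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.

Branson, Z. (2018). Randomization tests to assess covariate balance when designing and analyzing matched datasets. arXiv:1804.08760.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 884--888.

Diamond, A. and Sekhon, J. S. (2013). Genetic matching for estimating causal effects. \emph{Rev. Econ. Stat.} 95, 932--945.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.

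Ho, D. E., Imai, K., King, G. and Stuart, E. A. (2007). Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. \emph{Political Analysis} 15, 199--236.

Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. \emph{Biometrika} 87, 706--710.

King, G. and Nielsen, R. (2019). Why propensity scores should not be used for matching. \emph{Political Analysis} 27, 435--454.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

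Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. \emph{J. Amer. Statist. Assoc.} 79, 516--524.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. \emph{Stat. Med.} 26, 20--36.

Stuart, E. A. (2010). Matching methods for causal inference: a review and a look forward. \emph{Statist. Sci.} 25, 1--21.

Ulloa-P\'erez, E., Carone, M. and Luedtke, A. (2024). Propensity score augmentation in matching-based estimation of causal effects. arXiv:2409.19230.

Wang, Y. and Li, X. (2023). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513.

Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.

Yang, S., Imbens, G. W., Cui, Z., Faries, D. E. and Kadziola, Z. (2016). Propensity score matching and subclassification in observational studies with multi-level treatments. \emph{Biometrics} 72, 1055--1065.

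Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.

Zhao, H. and Yang, S. (2021). Outcome-adjusted balance measure for generalized propensity score model selection. arXiv:2107.12487.

\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Section S.1 collects notation and standard tools, and Section S.2 contains the proofs.

The difficulty in Theorem \ref{t1} is that a single observation moves $\widehat\beta_k$ by order $N^{-1}$, the scale at which matches change. In the proof we set aside about $N^{1/10}$ observations. They contribute almost nothing to the estimators directly, but they perturb the fitted parameters by much more than $N^{-1}$. We show that this perturbation makes the noises Gaussian \emph{conditionally on all the other observations}. The failure probability is small enough for a union bound over the possible fits.

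\section{Notation and Assumptions}

Assumptions \ref{a1}--\ref{a4} are in force, and $N$ is large. Positive constants $C$ and $c$ may change from line to line. Let $\ell=\log^2N$. An event holds \emph{overwhelmingly} if its complement has probability $O(N^{-r})$ for every $r$. We write $U\prec u_N$ if $|U|\le N^\epsilon u_N$ overwhelmingly for every $\epsilon>0$. If $|U|$ and $1/u_N$ are bounded by a power of $N$, this is equivalent to $\|U\|_r=O(N^\epsilon u_N)$ for all $r$ and $\epsilon$. All bounds are uniform over the parameters considered, so they hold simultaneously for polynomially many of them.

A \emph{matching score} is a nonrandom function $s(x)=p_k(w\mid x;\beta)$ with $|\beta-\beta_k|\le\ell N^{-1/2}$. For such an $s$, write $D=D(w)$, $p=p_{kw}$, $m=m_{kw}$ and $e=e_{kw}$. Let $f_s$ be the density of $s(X)$, $m_s(t)=\E(F\mid D=1,s=t)$, and $e_s=F-m_s(s)$. Both $f_s$ and $m_s$ are uniformly bounded, and
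\begin{equation}\label{calib}
\pr(D=1\mid s=t)=\E(p\mid s=t)=t+O(\ell N^{-1/2})\ge c .
\end{equation}

For a sample $\cZ$, let $\nu_j$ be the number of units outside level $w$ that are matched to unit $j$ by $s$. Set all $\nu_j=0$ if level $w$ has fewer than $M$ units. Define
\[
R_s(\cZ)=\sum_jD_j\Big\{1+\frac{\nu_j}{M}-\frac1{s(X_j)}\Big\}e_s(Z_j).
\]
For an additional unit $z$, let $y_s(z;\cZ)$ be the summand belonging to $z$ in $R_s(\cZ\cup z)$, and let $\delta_s(z;\cZ)=R_s(\cZ\cup z)-R_s(\cZ)$. The counts depend only on the pairs $\{s(X_j),D_j\}$. Consequently,
\begin{equation}\label{centre}
\text{given all these pairs, the summands of $R_s$ are independent with mean zero.}
\end{equation}
Unless stated otherwise, $\cZ$ is a random sample of size $n\in[N/2,N]$, and $Z$ is an independent unit.

The \emph{rank} of a unit with covariates $x$ is $\pr\{s(X)\le s(x)\}$. The \emph{slab} $\cS_s(z)$ consists of the points whose rank is within $2\ell/N$ of that of $z$. It has probability at most $4\ell/N$. For two matching scores, put
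\[
\omega(s,s')=\pr\{|\nabla s\wedge\nabla s'|(X)\le N^{-49/50}\}.
\]

We use three known results.
\begin{itemize}
\item[(T1)] Let $\Psi$ be a function of independent variables, and let $\Psi^{(j)}$ be its value when the $j$th is replaced by an independent copy. For $r\ge2$, $\|\Psi-\E\Psi\|_r^2\le C_r\big\|\sum_j|\Psi-\Psi^{(j)}|^2\big\|_{r/2}$ (Boucheron et al., 2005, Theorem 2).
\item[(T2)] If $h$ is real analytic near a compact box and not identically zero on it, the part of the box where $|h|\le t$ has volume at most $Ct^c$. This is a standard consequence of the Weierstrass preparation theorem.
\item[(T3)] For a map that is real analytic near a compact box, the number of isolated points of a fibre within the box is bounded uniformly over fibres. This is uniform finiteness for subanalytic families (van den Dries and Miller, 1996).
\end{itemize}

\begin{remark}\label{r2}
Assumption \ref{a3} follows from Assumptions \ref{a1} and \ref{a2} under the following conditions: the support of $X$ is a ball or a box, the density of $X$ and $\E\{F(w)\mid X=x\}$ extend analytically from it to a neighborhood, and $\nabla p_{kw}$ does not vanish on it. The last condition bounds $f_s$. For $h=1$, $h=p$ and $h=p\,\E\{F(w)\mid X\}$, the function $(t,\beta)\mapsto\E\{h\,1(s\le t)\}$ is a parametric integral of a globally subanalytic function. It is therefore definable in the o-minimal structure $\mathbb{R}_{\rm an,exp}$ (Comte et al., 2000). The same is true of the $t$-derivatives and their ratios, which include $f_s$ and $m_s$. These bounded functions thus have a uniformly bounded number of monotone pieces.
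\end{remark}

\section{Proofs}

Call a sample \emph{regular} for $s$ if every open subinterval of $[0,1]$ of length $\ell/N$ contains the ranks of at most $2\ell$ units, and of at least $M$ units at level $w$.

\begin{lemma}\label{l1}
A random sample is overwhelmingly regular. In a regular sample, matched units differ in rank by at most $\ell/N$, and all $\nu_j=O(\ell)$. Moreover, $y_s(z;\cZ)$ and $\delta_s(z;\cZ)$ are $O(\ell)$, and are unchanged when $\cZ$ is replaced by $\cZ\cap\cS_s(z)$.
\end{lemma}

\begin{proof}
Ranks are uniform, so the first claim follows from (\ref{calib}) and Chernoff's bound on a grid of mesh $\ell/(4N)$. Two units more than $\ell/N$ apart in rank have $M$ units of level $w$ between them, and cannot be matched. Adding $z$ therefore affects only the $O(\ell)$ units within rank distance $\ell/N$ of $z$. Their old and new matches lie in $\cS_s(z)$. The same units are affected in the same way in the restricted sample.
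\end{proof}

The next lemma is a quantitative form of the variance calculation of Abadie and Imbens (2016).

\begin{lemma}\label{l2}
(i) $\E|m_s(s)-m(p)|^2\prec N^{-1/2}$.

(ii) $\E\{\delta_s(Z;\cZ)\mid Z\}=\E\{y_s(Z;\cZ)\mid Z\}$, and this variable has $L^1$ norm at most $N^{-c}$.

(iii) $\E\{y_s(Z;\cZ)y_s(Z;\cZ)\T\}=\Omega_{kw}+O(N^{-c})$.
\end{lemma}

\begin{proof}
Let $\epsilon=\sup|s-p|=O(\ell N^{-1/2})$. Since $p(X)$ has a bounded density, $\E|h(s)-h(p)|\le C\epsilon$ for any $h$ of total variation at most $C$. In the $L^2$ norm given $D=1$, the projection property of conditional means gives
\begin{align*}
\|m_s(p)-m(p)\|^2&=\|F-m_s(p)\|^2-\|F-m(p)\|^2\\
&\le\|F-m_s(s)\|^2-\|F-m(s)\|^2+C\epsilon\le C\epsilon .
\end{align*}
Also $\|m_s(s)-m_s(p)\|^2\le C\epsilon$. Since $p\geq c$, part (i) follows.

The equality in (ii) holds because the summands of the other units are centred, with or without $z$. Now fix $z$ at level $w$, with score $t$ and count $\nu$. Values of $t$ with $f_s(t)<N^{-1/20}$ have probability at most $N^{-1/20}$, and may be ignored by Lemma \ref{l1}.

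Put $h=N^{-9/10}$. On $[t-h,t+h]$, compare the marked points $\{s(X_i),D_i\}$ with a Poisson process of intensity $nf_s(t)$ and independent Bernoulli$(t)$ marks. By Poisson approximation to the binomial and (\ref{calib}), the total variation distance is at most
\[
CNh(h+\ell N^{-1/2})+N\int_{-h}^h|f_s(t+u)-f_s(t)|\,du .
\]
Because $f_s$ is bounded and has bounded variation, the average of this over $t$ is $\prec N^{-2/5}$.

The count $\nu$ is the number of points with mark $0$ between two midpoints: those of $t$ with its $M$th neighbor of mark $1$ on the left, and on the right. In the Poisson process on the line, these neighbors overwhelmingly lie in the window. The distance between the midpoints is half a gamma variable with shape $2M$ and rate $nf_s(t)t$. Hence, in that process,
\[
\E\Big(1+\frac\nu M\Big)=\frac1t,\qquad
\Var\Big(\frac\nu M\Big)=\frac{1-t}{Mt}+\frac{(1-t)^2}{2Mt^2}=\frac{1-t^2}{2Mt^2}.
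\]
In both processes every moment of $\nu$ is $\prec1$. By coupling and the Cauchy--Schwarz inequality, these two formulas hold for the sample up to errors with mean absolute value $O(N^{-c})$. This proves (ii) and, together with (i), also (iii).
\end{proof}

\begin{lemma}[Decorrelation]\label{l3}
Let $g$ be a coordinate of $y_s$ or $\delta_s$, and $g'$ a coordinate of $\delta_{s'}$. Let $Z'$ be either $Z$ or a further independent unit. Then
\[
\E\{g(Z;\cZ)g'(Z';\cZ)\}\prec N^{-c}+\omega(s,s').
\]
\end{lemma}

\begin{proof}
Condition on $Z$ and $Z'$, and write $\cS=\cS_s(Z)$ and $\cS'=\cS_{s'}(Z')$. Both functionals are always $O(N)$. By Lemma \ref{l1}, at negligible cost we may compute them from $\cZ\cap\cS$ and $\cZ\cap\cS'$, and truncate them at $C\ell$.

The points in $\cS\cup\cS'$ are within total variation distance $C\ell^2/N$ of a Poisson process. For that process, unless $\cS\cap\cS'$ is occupied, the functionals agree with independent variables computed from $\cS\setminus\cS'$ and $\cS'\setminus\cS$. Their conditional covariance is therefore $\prec N^{-1}+N\pr(Z''\in\cS\cap\cS'\mid Z,Z')$, where $Z''$ is a new unit. The product of their conditional means contributes $O(N^{-c})$ by Lemma \ref{l2}(ii).

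It remains to bound $N\pr(Z''\in\cS\cap\cS')$. If $Z'$ is independent of $Z$, this is $O(\ell^2/N)$. If $Z'=Z$, put $h=N^{-199/200}$ and split the event into three cases.

First, one of the slabs may span an interval of score values longer than $h$. The quantile function of a score is monotone with range in $[0,1]$, so the mean length is $O(\ell/N)$. By Markov's inequality, this case contributes $\prec N^{-1/200}$.

Second, $|\nabla s\wedge\nabla s'|(X'')$ may be at most $N^{-49/50}$. Given $Z''$, the event $Z''\in\cS$ has probability at most $4\ell/N$. This case contributes at most $4\ell\,\omega(s,s')$.

Otherwise, $(s,s')(X'')$ lies in a square of side $2h$ determined by $Z$, and some $2\times2$ minor exceeds $cN^{-49/50}$ in absolute value at $X''$. Fix the coordinates not involved in that minor. By (T3), with those coordinates and the parameters appended to the map, each value of $(s,s')$ has at most $C$ preimages at which the minor is nonzero. The area formula and the bounded density of $X$ give a contribution of at most $CNh^2N^{49/50}=CN^{-1/100}$.
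\end{proof}

Index the pairs $(k,w)$ by $a$. Fix vectors $\lambda_a$, and let $v=\sum_a\lambda_a\T\Omega_a\lambda_a$.

\begin{lemma}[Conditional normality]\label{l4}
Let $\{s_a(U)\}$ be matching scores that depend on a random element $U$ independent of $\cZ$, with twins sharing a parameter value. Let $U'$ be an independent copy of $U$. Suppose that for some $c_0>0$,
\begin{itemize}
\item[(a)] $\omega\{s_a(U),s_{a'}(U)\}\le N^{-c_0}$ always, when $a$ and $a'$ are distinct and not twins;
\item[(b)] $\E\,\omega\{s_a(U),s_{a'}(U')\}\le N^{-c_0}$ for all $a$ and $a'$.
\end{itemize}
Put $\Lambda_U=n^{-1/2}\sum_a\lambda_a\T R_{s_a(U)}(\cZ)$ and $\Psi=\E\{\exp(\mathrm{i}\Lambda_U)\mid\cZ\}$. Then $|\Psi-e^{-v/2}|\le N^{-c}$ overwhelmingly, uniformly over such families.
\end{lemma}

\begin{proof}
\textbf{Part 1 (the mean of $\Psi$).} We use a deletion form of Stein's method, in the spirit of Chatterjee (2008). Fix $U$, and let $\cZ^{-j}$ omit unit $j$. Put
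\[
y_j=n^{-1/2}\sum_a\lambda_a\T y_{s_a}(Z_j;\cZ^{-j}),\qquad
d_j=n^{-1/2}\sum_a\lambda_a\T\delta_{s_a}(Z_j;\cZ^{-j}).
\]
Then $\Lambda=\sum_jy_j$, the difference $\Lambda-d_j$ is a function of $\cZ^{-j}$, and $\E(y_j\mid\cZ^{-j})=0$. Since $y_j,d_j\prec N^{-1/2}$, for $0\le t\le1$,
\begin{equation}\label{stein}
\E(\Lambda e^{\mathrm{i}t\Lambda})=\sum_j\E\{y_je^{\mathrm{i}t\Lambda}(1-e^{-\mathrm{i}td_j})\}
=\mathrm{i}t\,\E(\Gamma e^{\mathrm{i}t\Lambda})+O(N^{-c}),
\end{equation}
where $\Gamma=\sum_jy_jd_j$. By Lemma \ref{l1}, replacing one unit overwhelmingly changes only $O(\ell)$ terms of $\Gamma$, each by $O(\ell^2/N)$. Thus (T1) gives $\Gamma-\E\Gamma\prec N^{-1/2}$.

Expand $\E\Gamma=\Var(\Lambda)$ over pairs $(a,a')$. By (\ref{centre}) and Lemma \ref{l2}(iii), the diagonal terms sum to $v+O(N^{-c})$. Twins contribute zero, because they share the conditioning variables in (\ref{centre}) and involve disjoint units. The other pairs contribute $O(N^{-c})$ by Lemma \ref{l3} and (a).

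By (\ref{stein}), the characteristic function $\chi$ of $\Lambda$ satisfies $\chi'(t)=-tv\chi(t)+O(N^{-c})$. Solving this equation and averaging over $U$ gives $\E\Psi=e^{-v/2}+O(N^{-c})$.

\textbf{Part 2 (concentration).} Let $\Delta_j(U)$ be $\Lambda_U$ minus its value when $Z_j$ is replaced by an independent copy $Z_j'$. Thus
\[
\Delta_j(U)=n^{-1/2}\sum_a\lambda_a\T\{\delta_{s_a(U)}(Z_j;\cZ^{-j})-\delta_{s_a(U)}(Z'_j;\cZ^{-j})\}.
\]
Write $\E_U$ for integration over $U$ alone. Taylor's formula gives
\[
\big|\Psi-\Psi^{(j)}-\mathrm{i}\,\E_U\{e^{\mathrm{i}\Lambda_U}\Delta_j(U)\}\big|\le\tfrac12\E_U\Delta_j(U)^2.
\]
Expressing a squared modulus as an integral over $(U,U')$, we obtain
\begin{equation}\label{es}
\sum_j|\Psi-\Psi^{(j)}|^2\le2\,\E_{U,U'}\Big|\sum_j\Delta_j(U)\Delta_j(U')\Big|+\sum_j\E_U\Delta_j(U)^4 .
\end{equation}
Fix $U$ and $U'$. The sum $\sum_j\Delta_j(U)\Delta_j(U')$ is a function of the independent pairs $(Z_j,Z_j')$. Replacing one pair again overwhelmingly changes only $O(\ell)$ terms, each by $O(\ell^2/N)$. By (T1), the deviation of the sum from its mean is $\prec N^{-1/2}$. By Lemma \ref{l3}, its mean is $\prec N^{-c}+\sum_{a,a'}\omega\{s_a(U),s_{a'}(U')\}$. Also $\sum_j\Delta_j(U)^4\prec N^{-1}$.

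Minkowski's inequality and (b) now bound the $L^r$ norm of (\ref{es}) by $C_rN^{-c}$, with $c$ independent of $r$. The lemma follows from (T1) and Markov's inequality with $r$ arbitrarily large.
\end{proof}

Let $\cZ_N$ be the full sample, and let $Q_s=\sum_jD_j(1+\nu_j/M)F_j$ be the sum of its imputed values.

\begin{lemma}[Linearization and stability]\label{l5}
For a matching score $s=p_k(w\mid\cdot\,;\beta)$,
\[
Q_s-\sum_{i=1}^N\Big\{m(p_i)+\frac{D_ie_i}{p_i}\Big\}+N\bm c_{kw}(\beta-\beta_k)-R_s(\cZ_N)\prec N^{1/4}.
\]
Moreover, $\sup|Q_{s'}-Q_s|\prec N^{1/4}$, where the supremum is over all functions $s'$ with $\sup|s'-s|\le N^{-7/4}$ and all ways of breaking ties.
\end{lemma}

\begin{proof}
In a regular sample, any real number lies between the scores of only $O(\ell)$ matched pairs. Since $m_s$ has bounded variation,
\[
\sum_jD_j(1+\nu_j/M)m_s(s_j)=\sum_im_s(s_i)+O(\ell).
\]
Hence $Q_s=\sum_ih_s(Z_i)+R_s(\cZ_N)+O(\ell)$, where $h_s=m_s(s)+De_s/s$. By Lemma \ref{l2}(i) and Bernstein's inequality, the centred sum of $h_s-h_p$ is $\prec N^{1/4}$. By Assumption \ref{a2},
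\[
\E(h_s-h_p)=\E[(p/s-1)\{F(w)-m_s(s)\}].
\]
Expand $p/s$ and use Lemma \ref{l2}(i) again. The last display then equals $-\E\{e\,(\partial_\beta p)\T/p\}(\beta-\beta_k)$ up to an error $\prec N^{-3/4}$. The matrix here is $\bm c_{kw}$, which proves the first claim.

Let $\epsilon=N^{-7/4}$. The matches of unit $i$ can change only if its $M$th and $(M+1)$th nearest distances to level $w$ differ by at most $4\epsilon$. There are two cases.

If these two neighbors lie on the same side of $i$, they are within $4\epsilon$ of each other. Reveal the units one at a time. The number that fall within $4\epsilon$ of an earlier unit is dominated by a binomial$(N,CN\epsilon)$ variable. In a regular sample, each of these accounts for $O(\ell)$ units $i$.

If the neighbors lie on opposite sides, $s_i$ is within $2\epsilon$ of the midpoint of two level-$w$ scores that are $M$ places apart. There are at most $N$ such midpoints. Given the indicators $D_j$ and the level-$w$ scores, the number of these units $i$ is dominated by the same binomial variable.

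That variable is $\prec N^{1/4}$, and $F$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $n_0=\lfloor N^{1/10}\rfloor$ and $n=N-n_0$. Let $\cZ$ contain the first $n$ units and $U$ the rest. Write $[\,\cdot\,]$ for rounding every entry to a multiple of $N^{-2}$.

\textbf{Part 1 (representing the fits).} With probability tending to one, the log likelihoods of $\cZ$ and of $\cZ_N$, divided by $N$, are strongly concave on a fixed neighborhood of $\beta_k$ and have stationary points there. Denote these by $\check\beta_k$ and $\widehat\beta_k$. Let $NH_k$ be the observed information of $\cZ$ at $\check\beta_k$. Standard likelihood expansions give, with probability tending to one,
\begin{equation}\label{mle}
|\check\beta_k-\beta_k|+|H_k-I_k|\le N^{-1/2}\log N,\qquad
\Big|\check\beta_k-\beta_k-n^{-1}\sum_{i\le n}I_k^{-1}S_k(Z_i)\Big|\le N^{-9/10}.
\end{equation}
For a lattice point $\theta=(\beta_k^\theta,H_k^\theta)_k$, define
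\[
\beta_k(\theta,U)=\Big[\beta_k^\theta+N^{-1}(H_k^\theta)^{-1}\sum_{i>n}\partial_\beta\log p_k(W_i\mid X_i;\beta_k^\theta)\Big],
\]
and let $s_a(\theta,U)$ be the corresponding scores. Put $\check\theta=([\check\beta_k],[H_k])_k$, which is a function of $\cZ$.

The gradient of the full log likelihood at $\check\beta_k$ is $O(n_0)$, so $\widehat\beta_k-\check\beta_k=O(n_0/N)$. A Taylor expansion of the likelihood equation then gives, with probability tending to one,
\begin{equation}\label{newton}
|\widehat\beta_k-\beta_k(\check\theta,U)|\le Cn_0^2/N^2\le CN^{-9/5}.
\end{equation}

\textbf{Part 2 (different fits are separated).} For $a=(k,w)$ and $a'=(l,w')$, let
\[
J(x;\beta,\beta')=\nabla p_k(w\mid x;\beta)\wedge\nabla p_l(w'\mid x;\beta').
\]
Suppose $a$ and $a'$ are distinct and not twins. With derivatives taken at $(\beta_k,\beta_l)$, put
\[
J_0(x)=J(x;\beta_k,\beta_l),\quad
\zeta_x=\partial_\beta J\,I_k^{-1}S_k+\partial_{\beta'}J\,I_l^{-1}S_l,\quad
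\rho(x)^2=|J_0(x)|^2+\E|\zeta_x|^2 .
\]
The function $\rho^2$ is analytic. By the delta method and Assumption \ref{a4}(ii), it is not identically zero. By (T2), $\pr\{\rho(X)\le N^{-1/100}\}\le N^{-c}$. On the event (\ref{mle}), uniformly in $x$,
\[
J(x;\beta_k^{\check\theta},\beta_l^{\check\theta})=J_0(x)+n^{-1}\sum_{i\le n}\zeta_x(Z_i)+O(N^{-9/10}).
\]
Take $x$ with $\rho(x)>N^{-1/100}$. If $|J_0(x)|\ge\rho(x)/2$, the left side exceeds $N^{-3/4}$ in norm on (\ref{mle}). Otherwise, some coordinate of the bounded vector $\zeta_x$ has standard deviation at least $c\rho(x)$. By the Berry--Esseen theorem, the probability that (\ref{mle}) holds and the norm is at most $N^{-3/4}$ is then at most $CN^{-1/4}/\rho(x)$.

Call $\theta$ \emph{admissible} if $|\beta_k^\theta-\beta_k|+|H_k^\theta-I_k|\le2N^{-1/2}\log N$ for all $k$, and
\[
\pr\{|J(X;\beta^\theta_k,\beta_l^\theta)|\le N^{-3/4}\}\le N^{-c_1}
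\]
for all such pairs $a,a'$. By Fubini's theorem and Markov's inequality, for small $c_1>0$ the point $\check\theta$ is admissible with probability tending to one.

For admissible $\theta$, we have $\beta_k(\theta,U)-\beta_k^\theta=O(N^{-9/10})$ for every $U$. Therefore $\omega\{s_a(\theta,U),s_{a'}(\theta,U')\}\le N^{-c_1}$ for all values of $U$ and $U'$. This verifies condition (a) of Lemma \ref{l4}, and condition (b) for these pairs.

\textbf{Part 3 (two perturbations of one fit are separated).} Let $a=a'$; for twins, only the sign of $J$ changes. Now $J(x;\beta,\beta)=0$ for all $\beta$. Put $\zeta_x=\partial_{\beta'}J\,I_k^{-1}S_k$ and $\rho(x)^2=\E|\zeta_x|^2$. Assumption \ref{a4}(i) and (T2) again give $\pr\{\rho(X)\le N^{-1/100}\}\le N^{-c}$. For admissible $\theta$ and $U'=(Z_i')_{i>n}$, uniformly in $x$,
\[
N\,J\{x;\beta_k(\theta,U),\beta_k(\theta,U')\}=\sum_{i>n}\{\zeta_x(Z_i')-\zeta_x(Z_i)\}+O(n_0\ell N^{-1/2}).
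\]
Suppose $\rho(x)>N^{-1/100}$. By the Berry--Esseen theorem, this vector has norm at most $N^{1/50}$ with probability at most $CN^{1/50}/\{\rho(x)n_0^{1/2}\}\le CN^{-1/50}$. Integrating over $x$ completes the verification of (b).

\textbf{Part 4 (conclusion).} There are polynomially many admissible $\theta$. The conclusion of Lemma \ref{l4} therefore holds for all of them simultaneously, and in particular at $\check\theta$. Put $R_a^*=n^{-1/2}R_{s_a(\check\theta,U)}(\cZ)$. Since $U$ is independent of $\cZ$,
\begin{equation}\label{cond}
\E\Big\{\exp\Big(\mathrm{i}\sum_a\lambda_a\T R_a^*\Big)\ \Big|\ \cZ\Big\}\stackrel{p}{\rightarrow}\exp\Big(-\frac12\sum_a\lambda_a\T\Omega_a\lambda_a\Big).
\end{equation}
Likewise, Lemmas \ref{l1} and \ref{l5} hold simultaneously for all matching scores with lattice parameters. Adding the units of $U$ one at a time shows that $R_s(\cZ_N)-R_s(\cZ)=O(n_0\ell)$ for all these scores. By (\ref{newton}), the stability bound in Lemma \ref{l5} lets us replace the fitted score by $s_a(\check\theta,U)$. The linearization in that lemma and (\ref{mle}) then give $\xi_{N,a}=R^*_a+o_p(1)$.

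Up to $o_p(1)$, the sums $N^{-1/2}\sum_i\psi_a(Z_i)$ are functions of $\cZ$, and they converge to $G$. Together with (\ref{cond}), this factorizes the limiting characteristic function and proves (i).

If $u\T\Omega_a^{bb}u=0$, then $u\T e_a^b=0$, and hence $u\T\psi^b_a=0$. So $G_a^b$ lies in the range of $\Omega_a^{bb}$. Given $G$, the vectors $B_a$ are therefore independent, each with a positive density on a nonzero subspace. Ties between their norms have probability zero, and each norm is the smallest at its level with positive probability. Part (ii) follows from the continuous mapping theorem.
\end{proof}

For the next two proofs, let $\Pi_k$ be the $L^2$ projection on the components of $S_k$. For a function $r$ of $X$, define
\[
\|r\|_M^2=\E\Big(\frac{1-p^2}{2Mp}\,r^2\Big),\qquad
q_k(r)=\big\|(1-\Pi_k)\{(D/p-1)r\}\big\|_2^2+\|r\|_M^2 .
\]
Let $r_0=\mu(w,X)-m^Y(p)$. Since $\E(S_k\mid X)=0$, formula (\ref{psi}) becomes
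\begin{align*}
\psi_k^b&=(1-\Pi_k)\{(D/p-1)e^b\},\\
\psi_k^Y&=\{\mu(w,X)-\mu(w)\}+\frac Dp\{Y-\mu(w,X)\}+(1-\Pi_k)\{(D/p-1)r_0\}.
\end{align*}
The three terms in the second line are orthogonal. Hence, for every vector $u$,
\begin{equation}\label{dec}
\Var(A_k-u\T B_k)=V^*+q_k(r_0-u\T e^b).
\end{equation}
Also, $\gamma\T e^b$ is the $\|\cdot\|_M$-projection of $r_0$ on the span of the components of $e^b$.

\begin{proof}[Proof of Theorem \ref{t2}]
Work in the range of $\Sigma$, of dimension $j\geq1$, and let $\phi$ be the $\mathcal{N}(0,\Sigma)$ density there. It is bounded and Lipschitz. The second moments of the $G^b_k$ are bounded. By Markov's inequality, $K^{-1}\sum_k\phi(G^b_k)$ is bounded away from zero in probability.

Fix $H>0$, and let $\mathcal{B}$ be the centred norm ball of volume $H/K$. Its radius is $O(K^{-1/j})$. Given $G$, the $B_k$ are independent with densities $\phi(\cdot-G_k^b)$. Thus
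\[
\pr(B_\kappa\notin\mathcal{B}\mid G)\le\exp\Big\{-\frac HK\sum_k\phi(G_k^b)+o(1)\Big\}.
\]
For large $K$, the mean of this bound is arbitrarily small when $H$ is large. In particular, $B_\kappa=o_p(1)$. Next,
\begin{align*}
\pr(\kappa=k,\,B_k\in\mathcal{B}\mid G)&=\int_{\mathcal{B}}\phi(u-G_k^b)\prod_{l\ne k}\pr(\|B_l\|>\|u\|\mid G)\,du\\
&=\phi(G_k^b)\int_{\mathcal{B}}\prod_{l=1}^K\pr(\|B_l\|>\|u\|\mid G)\,du+O(K^{-1-1/j}),
\end{align*}
uniformly in $k$ and $G$. The last integral does not depend on $k$, and the errors sum to $o(1)$. Letting $K\to\infty$ and then $H\to\infty$ gives the stated conditional law of $\kappa$.

The variables $\eta_k=\xi_k^Y-\gamma\T\xi_k^b$ have a common normal law and are independent of $G$ and all the $\xi^b_l$. Therefore $\eta=\eta_\kappa$ has that law and is independent of $(G,\kappa)$. The identity
\[
A_\kappa=G_\kappa^Y-\gamma\T G_\kappa^b+\eta+\gamma\T B_\kappa
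\]
completes (i).

The weights in (i) are uniformly $O_p(K^{-1})$. Under the condition in (ii), $K^{-1}\sum_k1(|G_k-G_0|>\epsilon)\to0$ in mean for every $\epsilon>0$, and $V_k\to V_0$. Hence $G_\kappa-G_0$ and $V_\kappa-V_0$ are $o_p(1)$, which proves (ii).

In (iii), $r_0=a\T e^b=\gamma\T e^b$. So $\psi^Y_k-\gamma\T\psi_k^b$ does not depend on $k$, and (i) and (\ref{dec}) give the limit $\mathcal{N}(0,V^*)$. Finally, $V_k-V^*=q_k(r_0)\ge\|r_0\|_M^2=a\T\Sigma a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
In view of Section 5, only the upper bound in (i) remains. Since $\E\{(1/p-1)r^2\}\le2M\|r\|_M^2$, we have
\[
\|r\|_M^2\le q_0(r)\le(2M+1)\|r\|_M^2 .
\]
On the span of $r_0$ and the components of $e^b$, write $q_0(r)=\langle r,\mathcal{L}r\rangle_M$. The operator $\mathcal{L}$ is self-adjoint with spectrum in $[1,2M+1]$. Let $r=r_0-\gamma\T e^b$, and assume $r\ne0$, since otherwise $V_\infty=V^*\le V_0$. By the Cauchy--Schwarz inequality,
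\[
\|r\|_M^4=\langle r,r_0\rangle_M^2\le\langle r,\mathcal{L}^{-1}r\rangle_M\,q_0(r_0).
\]
Kantorovich's inequality gives
\[
q_0(r)\,\langle r,\mathcal{L}^{-1}r\rangle_M\le\frac{(2M+2)^2}{4(2M+1)}\,\|r\|_M^4 .
\]
Thus $q_0(r)\le q_0(r_0)(M+1)^2/(2M+1)$. The bound follows from (\ref{dec}), because $V^*\ge0$ and the constant exceeds one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Consider the functions $(D/s-1)\{b-h(s)\}$, where $s=p_k(w\mid\cdot\,;\beta)$, $\beta$ is near $\beta_k$, and $h$ ranges over a bounded Lipschitz class. Their entropy in the supremum norm is $O(1/\epsilon)$ at radius $\epsilon$, so they form a Donsker class. The member indexed by $(\widehat\beta_k,\widehat m_{kw})$ converges in $L^2$ to $(D/p-1)e^b$. By Assumption \ref{a2}, its population mean is $\E[(p/s-1)\{b-h(s)\}]$ evaluated at that index. This equals $-\bm c^b_{kw}(\widehat\beta_k-\beta_k)+o_p(N^{-1/2})$.

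The term subtracted in (\ref{rec}) is therefore $N^{-1/2}\sum_i\psi_{kw}^b(Z_i)+o_p(1)$, which proves the first claim. As in Theorem \ref{t1}(ii), the selected indices converge, jointly with the errors, to the minimizers of $\|\xi^b_{kw}\|$. Every pair $(k,l)$ has positive limiting probability.

Condition on all the noises other than $\xi_{kw}$ and $\xi_{lw'}$. By Theorem \ref{t1}, this does not change the centred Gaussian joint law of
\[
A=A_{lw'}-A_{kw}\qquad\text{and}\qquad\Xi=(\xi_{kw}^b,\xi^b_{lw'}).
\]
The pair $(k,l)$ is selected exactly when $\Xi\in\mathcal{C}$, where $\mathcal{C}$ is a product of two centred norm balls. Given $A=t$, the vector $\Xi$ is Gaussian, with mean proportional to $t$ and covariance free of $t$. By Anderson (1955), the Gaussian probability of a symmetric convex set does not increase as the mean moves away from zero along a line. Thus $\pr(\Xi\in\mathcal{C}\mid A=t)$ is a nonincreasing function of $|t|$. Two nonincreasing functions of $|A|$ have nonnegative covariance, so
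\[
\pr\{|A|\le z_{1-\alpha/2}\Var(A)^{1/2},\ \Xi\in\mathcal{C}\}\ge(1-\alpha)\,\pr(\Xi\in\mathcal{C}).
\]
This is the classical Khatri--\v{S}id\'ak argument. Averaging over the other noises proves the coverage statement. The proof for a single level is the same.

When all candidates are correct for $\pr(W=\cdot\mid X)$, the noises at level $w$ are independent and identically distributed. The stated representation follows by writing $\xi_k^Y=\eta_k+\gamma\T\xi_k^b$. Its second moment is
\[
K^{-1}\sum_k\Var(G_k^Y)+\Omega^{YY}-\gamma\T\Sigma\gamma+\E\{(\gamma\T\xi_\kappa^b)^2\},
\]
and its mean is zero by symmetry. The last term tends to zero by dominated convergence, since $\|\xi^b_\kappa\|\le\|\xi_1^b\|$ and $\xi^b_\kappa\to0$ almost surely.
\end{proof}

\end{document}
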